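# Subgradient Extragradient Methods of Optimal Order for Pseudomonotone Variational Inequalities with Lipschitz Derivative in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable variational inequalities with a Lipschitz continuous pseudomonotone operator on a real Hilbert space. We introduce two subgradient extragradient methods whose basic step uses two operator values and one projection onto the feasible set. For sequentially weakly continuous operators, the first converges weakly and the second strongly, as do the methods of Thong and Vuong. If the operator has a $\nu$-Hölder continuous derivative, $0<\nu\le1$, both methods reach residual $\varepsilon$ in $O(\varepsilon^{-2/(1+\nu)})$ basic steps, which improves the known bound $O(\varepsilon^{-2})$. For a Lipschitz derivative this is $O(\varepsilon^{-1})$, an order that no deterministic method based on operator values can beat in infinite dimensions, even on affine monotone problems. The methods evaluate no derivative and use none of the smoothness constants. Under an error bound and for suitable parameters, the first method converges linearly.

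**Key words:** Subgradient extragradient method; pseudomonotone mapping; variational inequality problem; anchoring; optimal complexity.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is continuous. The variational inequality (VI) asks for a point $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C.\tag{1}$$

We assume that its solution set $\Omega$ is nonempty. The accuracy of $v\in C$ is measured by the residual

$$\operatorname{res}(v):=\operatorname{dist}\big(0,Av+N_C(v)\big),$$

where $N_C$ is the normal cone of $C$.

The extragradient method [13] needs two projections onto $C$ per iteration. The projection and contraction method [12] and the subgradient extragradient method [4] need only one. Thong and Vuong [22] combined the last two with an adaptive stepsize. For Lipschitz continuous, pseudomonotone and sequentially weakly continuous $A$, they proved weak convergence [22, Theorem 3.1], and strong convergence of a variant to the minimum-norm solution [22, Theorem 4.1]. Related convergence theorems are available for quasimonotone and non-Lipschitz operators [16, 24].

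Less is known about speed. For monotone Lipschitz operators, anchored methods reach residual $\varepsilon$ with the optimal order $O(\varepsilon^{-1})$ of evaluations [2, 14, 25]. For pseudomonotone operators, the best dimension-free bound that we know in the literature for methods using only operator values is $O(\varepsilon^{-2})$, due to Dang and Lan [8]; see also [21]. For operators with a Lipschitz derivative on a bounded set, Lin and Jordan [15] reduce the gap $\sup_{x\in C}\langle Av,v-x\rangle$ to $\varepsilon$ in $O(\varepsilon^{-1})$ iterations. Each of their iterations, however, evaluates the Jacobian and solves a nonlinear auxiliary VI. The results of [8, 15, 21] use only the inequality $\langle Ax,x-p\rangle\ge0$ at a solution $p$, which is weaker than pseudomonotonicity.

We show that, for operators with a Lipschitz derivative, pseudomonotone VIs have the same order of complexity as monotone ones. Our two methods have the weak and the strong convergence of [22] under the hypotheses of that paper. Suppose moreover that $A$ is $L$-Lipschitz and pseudomonotone on $H$, and that its derivative is $\nu$-Hölder with constant $M$. Then both methods reach residual $\varepsilon$ after

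$$O\left(\frac{LD}{\varepsilon}+D^2\Big(\frac M\varepsilon\Big)^{2/(1+\nu)}\right)$$

evaluations and projections, up to an additive logarithm. Here $D$ is the initial distance to $\Omega$, and $L$ is taken no smaller than the reciprocal of the initial stepsize. For $\nu=1$ the order in $\varepsilon$ is optimal. A change of algorithm is necessary, since Algorithm 3.1 of [22] can need order $\varepsilon^{-2}$ iterations on linear problems.

The main new tool is Lemma 3.3. It says that a smooth pseudomonotone operator is almost monotone on a ball whose radius is proportional to the norm of its derivative. Where the derivative is large, an accelerated scheme for monotone problems therefore works over a long distance. Where it is small, long steps are possible. Our stepsize rule adapts to both cases without computing the derivative.

Several ingredients are borrowed. The basic step is the anchored step of [14, 25], with the half-space of [4]. The anchors move as in the recursive regularization of Allen-Zhu [1] and its operator version by Chen and Luo [5]. The outer steps project onto separating half-spaces, as in [11, 12, 20]. Turning a failure of acceleration into progress is an idea from nonconvex minimization [3].

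Section 2 collects known facts. Section 3 treats the weakly convergent method, its complexity and its linear rate. Section 4 treats the strongly convergent method. Section 5 contains the lower bound and examples, and Section 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(x,\rho)$ for a closed ball, $P_C$ for the metric projection, and $A'(x)$ for the Fréchet derivative. Since $N_C(v)=\{\xi:\langle\xi,x-v\rangle\le0\ \forall x\in C\}$, we have

$$\langle Av,v-x\rangle\le\operatorname{res}(v)\|v-x\|\quad\forall v,x\in C.\tag{2}$$

**Definition 2.1.** *Let $U\subset H$. The operator $A$ is*

1. *pseudomonotone on $U$ if, for $x,y\in U$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;*
2. *$\kappa$-strongly pseudomonotone on $U$ if the same premise implies $\langle Ay,y-x\rangle\ge\kappa\|y-x\|^2$;*
3. *sequentially weakly continuous on $U$ if $x_k\rightharpoonup x$ in $U$ implies $Ax_k\rightharpoonup Ax$.*

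For later comparison we recall Algorithm 3.1 of [22]. With $\gamma\in(0,2)$ and $\mu\in(0,1)$, it reads

$$\begin{cases}v_n=P_C(u_n-\tau_nAu_n),\quad d_n=u_n-v_n-\tau_n(Au_n-Av_n),\\ u_{n+1}=P_{T_n}(u_n-\gamma\tau_n\eta_nAv_n),\quad \eta_n=\langle u_n-v_n,d_n\rangle/\|d_n\|^2,\\ \tau_{n+1}=\min\{\tau_n,\ \mu\|u_n-v_n\|/\|Au_n-Av_n\|\},\end{cases}\tag{3}$$

where $T_n=\{x:\langle u_n-\tau_nAu_n-v_n,x-v_n\rangle\le0\}$.

The following lemmas are known.

**Lemma 2.1.** (cf. [9]) *For $u,w\in H$ we have $u-P_Cu\in N_C(P_Cu)$ and*
$$\|u-P_C(u-2w)\|\le2\|u-P_C(u-w)\|.$$

*Proof.* The inclusion is the characterization of $P_C$. Put $e_t=u-P_C(u-tw)$, so that $e_t/t-w\in N_C(u-e_t)$. Monotonicity of $N_C$ gives $\langle e_1-e_2/2,e_2-e_1\rangle\ge0$. Hence $(\|e_2\|-\|e_1\|)(\|e_2\|-2\|e_1\|)\le0$. □

**Lemma 2.2.** (Opial) *If $\|u_n-p\|$ converges for each $p$ in a nonempty set $S\subset H$, and all sequential weak cluster points of $\{u_n\}$ lie in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

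**Lemma 2.3.** ([6]) *If $A$ is continuous and pseudomonotone on $C$, then $\Omega=\{p\in C:\langle Ax,x-p\rangle\ge0\ \forall x\in C\}$. In particular, $\Omega$ is closed and convex.*

**Lemma 2.4.** ([10]) *If $K$ is the convex hull of a nonempty finite subset of $H$ and $F:K\to H$ is continuous, then some $\bar x\in K$ satisfies $\langle F\bar x,v-\bar x\rangle\ge0$ for all $v\in K$.*

**Lemma 2.5.** (cf. [22, 23]) *Let $A$ be continuous, pseudomonotone and sequentially weakly continuous on $C$. If $v_k\in C$, $v_k\rightharpoonup z$ and $\operatorname{res}(v_k)\to0$, then $z\in\Omega$.*

*Proof.* Clearly $z\in C$. Suppose that $\langle Az,y-z\rangle<0$ for some $y\in C$, and put $y_t=z+t(y-z)$ for $0<t<1$. By (2),
$$\langle Av_k,y_t-v_k\rangle=\langle Av_k,y-v_k\rangle+(1-t)\langle Av_k,z-y\rangle$$
is positive for large $k$. For these $k$ we get $\langle Ay_t,y_t-v_k\rangle\ge0$, and so $\langle Ay_t,y-z\rangle\ge0$. Letting $t\to0$ gives a contradiction. □

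## 3 Weak Convergence Analysis

Given a point $x$, an anchor $a$, a weight $\alpha\in(0,\frac12]$ and a stepsize $\tau>0$, a **basic step** computes

$$\begin{cases}y=\alpha a+(1-\alpha)x,\quad v=P_C(y-\tau Ax),\\ x^+=P_T(y-\tau Av),\quad T=\{z:\langle y-\tau Ax-v,z-v\rangle\le0\},\\ d=y-v-\tau(Ax-Av).\end{cases}\tag{4}$$

The step is *admissible* if $\tau\|Ax-Av\|\le\frac12\|x-v\|$. Like an iteration of (3), it uses two values of $A$ and one projection onto $C$. By Lemma 2.1, $C\subset T$ and $d/\tau\in Av+N_C(v)$. Hence

$$\operatorname{res}(v)\le\|d\|/\tau.\tag{5}$$

**Procedure 3.1.**

**Input:** $u\in H$, a stepsize $\tau>0$ and a tolerance $\theta>0$. Set $g:=0$ and $k:=0$.

**Step 1 (sweep $k$).** Set $x:=u$ and $a:=u$. For $i=0,\dots,k$, put $\alpha:=\frac12 4^{i-k}$ and carry out *stage $i$*, which consists of (a) and (b).

(a) Repeat the following $6/\alpha$ times. Perform the basic step (4). If it is not admissible, stop with **exit I**. Otherwise, if $x^+\ne u$, compute
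$$\hat g:=\frac{\|x^+-u\|^2+\frac14\|x-v\|^2}{2\|x^+-u\|^2}\,(x^+-u),$$
and set $g:=\hat g$ in case $\|\hat g\|>\|g\|$. End the repetition by setting $x:=x^+$.

(b) Set $a:=\frac14a+\frac34x$.

**Step 2.** Take $v$ and $d$ from the last basic step. If $\|d\|\le\tau\theta$, stop with **exit III**. Otherwise, if $\|d\|>20\cdot4^{-k}\|g\|$, stop with **exit II**. Otherwise set $k:=k+1$ and go to Step 1.

Every exit returns $g$. Exit III also returns $v$.

**Algorithm 3.1.**

**Initialization:** Choose $\tau_0,\theta_0>0$, $\gamma\in(0,2)$, $q\in(0,1)$ and $u_0\in H$.

**Iterative Steps:** For $n=0,1,\dots$:

**Step 1.** Call Procedure 3.1 with $(u_n,\tau_n,\theta_n)$, and let $g_n$ be the returned vector.

**Step 2.** Compute $u_{n+1}=u_n+\gamma g_n$.

**Step 3.** Update
$$(\tau_{n+1},\theta_{n+1})=\begin{cases}(\tau_n/2,\ \theta_n)&\text{after exit I},\\(2\tau_n,\ \theta_n)&\text{after exit II},\\(\tau_n,\ q\theta_n)&\text{after exit III}.\end{cases}$$
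After exit III, output the returned point $v$.

Put $\delta_n=\|g_n\|$ and $\varepsilon_j=q^j\theta_0$. The calls with $\theta_n=\varepsilon_j$ form *epoch $j$*, and $z_j$ denotes the output that ends this epoch. By (5), $\operatorname{res}(z_j)\le\varepsilon_j$. For $0<\varepsilon\le\theta_0$, let $N(\varepsilon)$ be the number of basic steps, admissible or not, performed up to the first output $z_j$ with $\varepsilon_j\le\varepsilon$.

The next condition is assumed throughout Sections 3 and 4.

**Condition 3.1.** *$A$ is $L$-Lipschitz continuous on $H$ and pseudomonotone on $C$, and $\Omega\ne\emptyset$.*

We enlarge $L$, if necessary, so that $L\tau_0\ge1$. Exit I is possible only when $\tau_nL>\frac12$, and therefore

$$\tau_n\ge\frac1{4L}\quad\forall n.\tag{6}$$

Put $x^*=P_\Omega u_0$, $D=\|u_0-x^*\|$ and $C_0=C\cap B(x^*,5D)$. The faster rates require smoothness near $C_0$.

**Condition 3.2.** *There are $\nu\in(0,1]$, $M>0$ and $r\in(0,\infty]$ such that $A$ is pseudomonotone and Fréchet differentiable on $U=\{x:\operatorname{dist}(x,C_0)<r\}$, and*
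$$\|A'(x)-A'(y)\|\le M\|x-y\|^\nu\quad\forall x,y\in U.$$

As $U$ is convex, this condition gives $\|Ay-Ax-A'(x)(y-x)\|\le M\|y-x\|^{1+\nu}$ on $U$. In the manner of [18], we define
$$m(\theta):=\max\Big\{\frac Lr,\ M^{\frac2{1+\nu}}\theta^{-\frac{1-\nu}{1+\nu}}\Big\}.$$
For $m=m(\theta)$ we then have

$$M(\omega/m)^{(1+\nu)/2}\le\omega\quad\forall\omega\ge\theta.\tag{7}$$

**Lemma 3.1.** *For an admissible basic step and every $z\in C$,*

$$\|x^+-z\|^2\le(1-\alpha)\|x-z\|^2+\alpha\|a-z\|^2-\alpha\|a-v\|^2-\tfrac14\|x-v\|^2-2\tau\langle Av,v-z\rangle.\tag{8}$$

*Moreover,*

$$\|d\|\le\alpha\|a-x\|+\tfrac32\|x-v\|.\tag{9}$$

*Proof.* Since $z\in T$,
$$\begin{aligned}\|x^+-z\|^2&\le\|y-z\|^2-\|y-x^+\|^2-2\tau\langle Av,x^+-z\rangle\\&=\|y-z\|^2-\|y-v\|^2-\|x^+-v\|^2+2\langle y-\tau Av-v,x^+-v\rangle-2\tau\langle Av,v-z\rangle.\end{aligned}$$
Since $x^+\in T$ and the step is admissible,
$$2\langle y-\tau Av-v,x^+-v\rangle\le2\tau\langle Ax-Av,x^+-v\rangle\le\tfrac14\|x-v\|^2+\|x^+-v\|^2.$$
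The expression $\|y-z\|^2-\|y-v\|^2$ is affine in $y$, so it equals
$$(1-\alpha)(\|x-z\|^2-\|x-v\|^2)+\alpha(\|a-z\|^2-\|a-v\|^2).$$
As $1-\alpha\ge\frac12$, we obtain (8). Inequality (9) follows from $d=\alpha(a-x)+(x-v)-\tau(Ax-Av)$. □

A call of Procedure 3.1 is called *short* if it stops in or directly after sweep $0$, and *long* otherwise.

**Lemma 3.2.** *Every call of Procedure 3.1 stops. With $\delta=\|g\|$, the following hold.*

*(i) $\langle g,p-u\rangle\ge\delta^2$ for all $p\in\Omega$. In particular, $\delta\le\operatorname{dist}(u,\Omega)$.*

*(ii) In every basic step, $x,a,y\in B(u,2\delta)$. In every admissible one, $\|x-v\|\le2\delta$, $\|v-u\|\le4\delta$ and $\|d\|\le5\delta$.*

*(iii) If sweep $k\ge1$ is started, then $4^k\tau\theta<80\delta$.*

*(iv) A short call has at most $12$ basic steps and does not take exit II. A long call has at least $13$ and at most $1760\,\delta/(\tau\theta)$ basic steps.*

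*Proof.* We prove (i)–(iii) for the current value of $g$, whose norm never decreases.

Let $p\in\Omega$. The points $x$, $a$ and $y$ are always convex combinations of $u$ and earlier points $x^+$. By (8), Lemma 2.3 and induction, each admissible step therefore satisfies
$$\|x^+-p\|^2+\tfrac14\|x-v\|^2\le\|u-p\|^2.$$
With $s=\|x^+-u\|$ and $t=\frac12\|x-v\|$, this reads $2\langle x^+-u,p-u\rangle\ge s^2+t^2$. If $s=0$, then $t=0$. Otherwise
$$\langle\hat g,p-u\rangle\ge\|\hat g\|^2,\qquad\|\hat g\|=\frac{s^2+t^2}{2s}\ge\max\{s/2,\,t\}.$$
This proves (i) and, together with (9), also (ii).

If sweep $k\ge1$ is started, then $\tau\theta<\|d\|\le20\cdot4^{1-k}\delta$ held after sweep $k-1$. This is (iii). In view of (i), it shows that the call stops.

Sweep $0$ has $12$ steps, and (ii) excludes exit II after it. Sweep $k$ has at most $16\cdot4^k$ steps, so sweeps $0,\dots,k$ together have at most $22\cdot4^k$. Now (iv) follows from (iii). □

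We come to the key estimate. It is classical that pseudomonotonicity forces $\langle A'(x)e,e\rangle\ge0$ when $\langle Ax,e\rangle=0$; see [7]. We need an estimate when $\langle Ax,e\rangle$ is merely small. To get it, we move $x$ and tilt $e$ simultaneously until this product vanishes. Doing so in two opposite directions and averaging cancels the first-order error.

**Lemma 3.3.** *Assume Condition 3.2. Let $\theta>0$, $m=m(\theta)$, $x\in C_0$ and $y=x+\ell e$, where $\ell>0$ and $\|e\|=1$. Let $\omega\ge\max\{\theta,|\langle Ax,e\rangle|\}$ and $\zeta\in(0,1]$. If $8m\ell\le\zeta^3\|A'(x)\|$, then*
$$\langle Ay-Ax,e\rangle\ge-200\,\zeta\omega.$$

*Proof.* Put $J=A'(x)$ and $\sigma=\|J\|\in(0,L]$. Define
$$s=\zeta\sqrt{\omega/m},\qquad\lambda=\frac{8m}{\sigma\zeta^2}.$$
By the hypothesis and (7),

$$\lambda\ell\le\zeta,\qquad Ms^{1+\nu}\le\zeta\omega,\qquad\sigma\lambda s^2=8\omega,\qquad\sigma\ell\lambda^2s^2\le8\zeta\omega.\tag{10}$$

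Also $3/\lambda\le3L/(8m)<r$, so $B(x,3/\lambda)\subset U$.

If $\lambda s>\frac12$, then (10) gives $\sigma\ell\le32\zeta\omega$ and $\ell\le1/\lambda<2s$. In this case $\|Ay-Ax\|\le\sigma\ell+M\ell^{1+\nu}\le36\zeta\omega$, and we are done. If $\langle Ax,e\rangle=0$, the claim follows from pseudomonotonicity. So assume that $\lambda s\le\frac12$ and that $\langle Ax,e\rangle$ is nonzero, with sign $\varsigma$. Then

$$M\lambda^{-\nu}=\frac{Ms^\nu}{(\lambda s)^\nu}\le\frac{Ms^{1+\nu}}{\lambda s^2}\le\frac{\zeta\sigma}8.\tag{11}$$

Choose unit vectors $f,h$ with $\varsigma\langle Jf,h\rangle\ge\sigma/2$, and put $\tilde f=f-\lambda\ell h$. For $|t|\le1/\lambda$ define
$$x_t=x+tf,\qquad e_t=e-\lambda th,\qquad y_t=x_t+\ell e_t=y+t\tilde f,$$
$$F(t)=\varsigma\langle Ax_t,e_t\rangle,\qquad G(t)=\langle Ay_t-Ax_t,e_t\rangle.$$
We have $\|e_t\|\le2$, $\|\tilde f\|\le2$ and $x_t,y_t\in B(x,3/\lambda)$. By (11), $\|A'\|\le2\sigma$ on this ball. This bound and pseudomonotonicity on $U$ give

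$$|G(t)|\le8\sigma\ell,\qquad F(t)=0\ \Longrightarrow\ G(t)\ge0.\tag{12}$$

We must bound $G(0)$ from below.

*Step 1: zeros of $F$.* Put $b=\varsigma(\langle Jf,e\rangle-\lambda\langle Ax,h\rangle)$. Replacing $(f,h)$ by $(-f,-h)$ if necessary, we may assume that $b\le0$. By (10), $M|t|^{1+\nu}\le\omega(1+t^2/s^2)$. Taylor's formula then yields
$$F(t)\le\omega+bt-\tfrac12\sigma\lambda t^2+2M|t|^{1+\nu}\le3\omega+bt-2\omega t^2/s^2.$$
The last polynomial has roots $-t_-<0<t_+$ with $t_+t_-=\frac32s^2$ and $t_+\le t_-$. In particular $t_+<2s\le1/\lambda$.

Since $F(0)>0$, the function $F$ has a zero $t_1\in(0,t_+]$. If $t_-\le1/\lambda$, it also has a zero $-t_2$ with $t_2\in(0,t_-]$. If $t_->1/\lambda$, we put $t_2=1/\lambda$ instead. In both cases $t_1t_2\le2s^2$.

*Step 2: averaging.* For a function $\varphi$ of $t$, write
$$\mathcal E\varphi=\frac{t_2\varphi(t_1)+t_1\varphi(-t_2)}{t_1+t_2}.$$
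Then $\mathcal Et=0$ and $\mathcal Et^2=t_1t_2\le2s^2$. Jensen's inequality gives $\mathcal E|t|^{1+\nu}\le2s^{1+\nu}$.

If $t_-\le1/\lambda$, then $\mathcal EG\ge0$ by (12). Otherwise the weight of $-t_2$ is at most $t_1/t_2=\lambda^2t_1t_2\le2\lambda^2s^2$. By (12) and (10), in either case

$$\mathcal EG\ge-16\sigma\ell\lambda^2s^2\ge-128\zeta\omega.\tag{13}$$

*Step 3: comparison with $G(0)$.* Taylor's formula at $x$ and at $y$ gives
$$\|Ay_t-Ax_t-(Ay-Ax)-tw\|\le5M|t|^{1+\nu},$$
where $w=A'(y)\tilde f-Jf=(A'(y)-J)\tilde f-\lambda\ell Jh$. From $\lambda\ell\le\zeta\le1$ and (11) we get $\|w\|\le2M\ell^\nu+\zeta\sigma\le2\zeta\sigma$. Hence, for some constant $b'$,
$$G(t)\le G(0)+b't+2\zeta\sigma\lambda t^2+10M|t|^{1+\nu}.$$
Applying $\mathcal E$ and (10), we find $\mathcal EG\le G(0)+52\zeta\omega$. With (13), this gives $G(0)\ge-180\zeta\omega$. □

The next lemma shows that exit II occurs only where the derivative is small compared with the progress made.

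**Lemma 3.4.** *Assume Condition 3.2. Suppose that a call with input $(u,\tau,\theta)$, where $\|u-x^*\|\le D$, takes exit II, and let $\delta=\|g\|$. Then some $z\in C_0\cap B(u,4\delta)$ satisfies $\|A'(z)\|\le c_1m(\theta)\delta$, where $c_1$ is an absolute constant.*

*Proof.* Let $k\ge1$ be the index of the last sweep, and let $K$ be the convex hull of the points $v$ computed in that sweep. Put
$$R=4\delta,\qquad R_i=8^{-i}R,\qquad\alpha_i=\tfrac124^{i-k},\qquad\omega=40\alpha_0R/\tau,\qquad m=m(\theta).$$
By Lemma 3.2, $0<\delta\le D$, $K\subset C_0\cap B(u,R)$ and $\omega=80\cdot4^{-k}\delta/\tau>\theta$. It suffices to derive a contradiction from the assumption

$$\|A'(z)\|\ge8(2\cdot10^5)^3mR\quad\forall z\in K.\tag{14}$$

Let $a_i$ be the anchor of stage $i$ of the last sweep. Let $x_i$ and $x_{i+1}$ be the values of $x$ at the start and the end of this stage. By Lemma 2.4 there is $\bar x_i\in K$ such that

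$$\langle\tau A\bar x_i-b_i,v-\bar x_i\rangle\ge0\quad\forall v\in K,\qquad\text{where } b_i:=\alpha_i(a_i-\bar x_i).\tag{15}$$

*Step 1.* We show that, if $\|b_i\|\le\tau\omega$, then

$$\langle\tau Av-b_i,v-\bar x_i\rangle\ge-\frac{\alpha_i}2\Big(\|v-\bar x_i\|^2+\frac{R_i^2}{1024}\Big)\quad\forall v\in K.\tag{16}$$

We may assume that the left side is negative. Write $v=\bar x_i+\ell e$ with $\|e\|=1$ and $0<\ell\le2R$. By (15) and continuity, some $z\ne v$ on the segment $[\bar x_i,v]$ satisfies $\tau\langle Az,e\rangle=\langle b_i,e\rangle$. In particular $|\langle Az,e\rangle|\le\omega$.

By (14), Lemma 3.3 applies to the points $z$ and $v$ with $\zeta=(\ell/R)^{1/3}/(2\cdot10^5)$. So the left side of (16) is at least
$$-200\zeta\tau\omega\ell=-0.04\,\alpha_0R^{2/3}\ell^{4/3}=-0.04\cdot32^{2/3}\,\alpha_i(R_i/32)^{2/3}\ell^{4/3}.$$
Now (16) follows, because $0.04\cdot32^{2/3}<\frac12$ and $t^{2/3}\ell^{4/3}\le t^2+\ell^2$ for $t\ge0$.

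*Step 2.* We prove by induction on $i\le k$ that

$$\|x_i-\bar x_i\|\le R_i,\qquad\|b_i\|\le(3-2^{1-i})\alpha_0R.\tag{17}$$

For $i=0$ this holds because $x_0=a_0=u$ and $\bar x_0\in B(u,R)$. Assume (17) for some $i\le k$. Then (16) is available. Insert it into (8) with $z=\bar x_i$, and use
$$2\langle b_i,v-\bar x_i\rangle=\alpha_i\big(\|a_i-\bar x_i\|^2+\|v-\bar x_i\|^2-\|a_i-v\|^2\big).$$
We find that each basic step of stage $i$ satisfies

$$\|x^+-\bar x_i\|^2+\tfrac14\|x-v\|^2\le(1-\alpha_i)\|x-\bar x_i\|^2+\alpha_i\frac{R_i^2}{1024}.\tag{18}$$

The stage has $6/\alpha_i$ steps. Hence $\xi:=\bar x_i-x_{i+1}$ satisfies
$$\|\xi\|^2\le\big(\exp(-6)+\tfrac1{1024}\big)R_i^2\le R_i^2/256.$$

Now let $i<k$ and put $\xi'=\bar x_{i+1}-x_{i+1}$. The anchor update gives $b_{i+1}-b_i=\alpha_i(\xi-4\xi')$. Use (15) for the index $i+1$ with $v=\bar x_i$, and (16) with $v=\bar x_{i+1}$. Adding the two inequalities gives
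$$\langle4\xi'-\xi,\xi'-\xi\rangle\le\tfrac12\|\xi'-\xi\|^2+\frac{R_i^2}{2048}.$$
The left side equals $\frac52\|\xi'-\xi\|^2+\frac32(\|\xi'\|^2-\|\xi\|^2)$. Therefore
$$\|\xi'\|^2\le\|\xi\|^2+R_i^2/3072\le R_{i+1}^2.$$
It follows that $\|b_{i+1}-b_i\|\le\alpha_iR_i=2^{-i}\alpha_0R$. This completes the induction.

*Step 3.* By (17) and (18), every basic step of stage $k$ has $\|x-\bar x_k\|\le R_k$ and $\|x-v\|\le2R_k$. Since $\alpha_k=\frac12$, inequality (9) gives
$$\|d\|\le\|b_k\|+\tfrac12R_k+3R_k\le5\cdot4^{-k}R=20\cdot4^{-k}\delta.$$
This contradicts exit II. □

We now count the basic steps. The next lemma does not use Step 2 of Algorithm 3.1, so it will also serve in Section 4. Let $W_j$ be the number of basic steps in the long calls of epoch $j$, and let $N_j$ be the number of all basic steps in epochs $0,\dots,j$. Define $S_j\ge0$ by
$$S_j^2=\sum_{n\text{ in epoch }j}\big(\delta_n^2+\|u_{n+1}-u_n\|^2\big).$$

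**Lemma 3.5.** *Let $\{u_n\}\subset B(x^*,D)$, and let $g_n,\tau_n,\theta_n$ be generated by Steps 1 and 3 of Algorithm 3.1. Suppose that $\sum_n(\delta_n^2+\|u_{n+1}-u_n\|^2)<\infty$. Then every epoch is finite, and for an absolute constant $c_2$,*

$$N_j\le2\sum_{l=0}^jW_l+12(j+1)+12\log_2(4L\tau_0),\qquad W_j\le c_2\frac{L^2S_j^2}{\varepsilon_j^2}.\tag{19}$$

*Under Condition 3.2 we also have*

$$W_j\le c_2\,\frac{LS_j+m(\varepsilon_j)S_j^2}{\varepsilon_j}.\tag{20}$$

*Proof.* By Lemma 3.2(iv) and (6), a long call $n$ of epoch $j$ has at most $7040L\delta_n/\varepsilon_j$ steps. This number exceeds $1$, so it is bounded by its square. Summing gives the second inequality in (19).

In particular, an epoch contains finitely many long calls. In an infinite epoch, all late calls would then take exit I, contrary to (6).

By (6), among the calls of epochs $0,\dots,j$, exits I outnumber exits II by at most $\log_2(4L\tau_0)$. Calls with exit II are long, so there are at most $\frac1{12}\sum_{l\le j}W_l$ of them. There are $j+1$ exits III. Since a short call has at most $12$ steps and takes exit I or III, the first inequality in (19) follows.

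To prove (20), put $\theta=\varepsilon_j$, $m=m(\theta)$ and $\Lambda_n=1/\tau_n$.

*Step 1.* Suppose that calls $n-1$ and $n$ of epoch $j$ take exits I and II, respectively. Put
$$\rho'=2\delta_{n-1}+\|u_n-u_{n-1}\|,\qquad\rho=8\delta_n+2\rho'.$$
We claim that

$$\Lambda_n\le8(c_1+41)\,m\rho.\tag{21}$$

If $\rho\ge r$, then $\Lambda_n\le4L\le4m\rho$. So assume that $\rho<r$.

Let $x,y,v$ belong to the inadmissible step of call $n-1$, whose stepsize is $2\tau_n$. By Lemma 3.2(ii), $x,y\in B(u_n,\rho')$. The first step of call $n$ is admissible, so Lemmas 3.2(ii) and 2.1 give
$$\|u_n-P_C(u_n-2\tau_nAu_n)\|\le4\delta_n.$$
If $2\tau_n\|Ax-Au_n\|\le\frac12\|x-u_n\|$, then nonexpansiveness of $P_C$ yields $\|v-u_n\|\le4\delta_n+\frac32\rho'$. Consequently, at least one of the pairs $(x,u_n)$ and $(x,v)$ is a pair $(x',x'')$ in $B(u_n,4\delta_n+2\rho')$ with
$$\|Ax'-Ax''\|>\tfrac14\Lambda_n\|x'-x''\|.$$

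Let $z$ be given by Lemma 3.4 for call $n$. Then $x',x''\in B(z,\rho)\subset U$, and the mean value inequality gives
$$\tfrac14\Lambda_n\le c_1m\delta_n+M\rho^\nu.$$
With $s=\sqrt{\theta/m}$, inequality (7) says that $Ms^\nu\le ms$. Hence $M\rho^\nu\le ms(1+\rho/s)=\sqrt{m\theta}+m\rho$. Call $n$ is long, so $\theta<20\Lambda_n\delta_n$ by Lemma 3.2(iii). Thus $\sqrt{m\theta}\le\frac18\Lambda_n+40m\delta_n$. These estimates prove (21).

*Step 2.* Within the epoch, consecutive values of $\Lambda_n$ differ by a factor of exactly $2$. Call $n$ a *peak* if it is the first or last index of the epoch, or if $\Lambda_{n-1}<\Lambda_n>\Lambda_{n+1}$.

From any other index we can move in one direction, doubling $\Lambda$ at each move, until we meet a peak. So the sum of $\Lambda_n^2$ over the epoch is at most $1+2\sum_{l\ge1}4^{-l}<2$ times its sum over the peaks. We bound the first and last terms by (6), and the terms at the other peaks by (21). This gives
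$$\sum_{n\text{ in epoch }j}\Lambda_n^2\le c\,(L^2+m^2S_j^2)$$
with an absolute constant $c$. By Lemma 3.2(iv), $W_j\le1760\,\theta^{-1}\sum\Lambda_n\delta_n$, where the sum runs over the epoch. The Cauchy–Schwarz inequality now gives (20). □

We can now prove the main result. We write $X\lesssim Y$ if $X\le cY$ with a constant $c$ that depends only on $\gamma$ and $q$.

**Theorem 3.1.** *Assume Condition 3.1, with $L\tau_0\ge1$. Then Algorithm 3.1 produces infinitely many outputs $z_j\in C$, with $\operatorname{res}(z_j)\le q^j\theta_0$, and the following hold.*

*(i) If $A$ is sequentially weakly continuous on $C$, then $\{u_n\}$ and $\{z_j\}$ converge weakly to the same element of $\Omega$.*

*(ii) For $0<\varepsilon\le\theta_0$,*
$$N(\varepsilon)\lesssim\frac{L^2D^2}{\varepsilon^2}+\log\frac{4L\tau_0\theta_0}\varepsilon.$$

*(iii) If Condition 3.2 holds, then for $0<\varepsilon\le\theta_0$,*
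$$N(\varepsilon)\lesssim\frac{LD}\varepsilon\Big(1+\frac Dr\Big)+D^2\Big(\frac M\varepsilon\Big)^{\frac2{1+\nu}}+\log\frac{4L\tau_0\theta_0}\varepsilon.$$
*In particular, $N(\varepsilon)=O(1/\varepsilon)$ when $\nu=1$.*

*Proof.* By Lemma 3.2(i),

$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\gamma(2-\gamma)\delta_n^2\quad\forall p\in\Omega.\tag{22}$$

Hence $\{u_n\}\subset B(x^*,D)$, and for every $n_0$,

$$\sum_{n\ge n_0}\big(\delta_n^2+\|u_{n+1}-u_n\|^2\big)\le\frac{1+\gamma^2}{\gamma(2-\gamma)}\operatorname{dist}(u_{n_0},\Omega)^2.\tag{23}$$

So Lemma 3.5 applies, all epochs are finite, and $S_j\lesssim D$ for all $j$.

Let $j$ be the first index with $\varepsilon_j\le\varepsilon$. Then $\varepsilon_j>q\varepsilon$ and $j\lesssim1+\log(\theta_0/\varepsilon)$. Moreover, $\sum_{l\le j}\varepsilon_l^{-t}\lesssim\varepsilon^{-t}$ uniformly for $t\in[1,2]$. Thus (19) gives (ii). Since
$$\frac{m(\theta)}\theta\le\frac L{r\theta}+\Big(\frac M\theta\Big)^{2/(1+\nu)},$$
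inequalities (19) and (20) give (iii).

It remains to prove (i). If the first basic step of call $n$ is not admissible, then $g_n=0$, $u_{n+1}=u_n$, and the stepsize is halved. By (6), for every $n$ there is therefore an index $n'\ge n$ such that $u_{n'}=u_n$ and the first step of call $n'$ is admissible. By Lemma 3.2(ii), (5) and (6), the point $v$ of that step satisfies
$$\|v-u_n\|\le4\delta_{n'},\qquad\operatorname{res}(v)\le20L\delta_{n'}.$$
Since $\delta_n\to0$, Lemma 2.5 shows that every sequential weak cluster point of $\{u_n\}$ lies in $\Omega$. By (22) and Lemma 2.2, $\{u_n\}$ converges weakly to a point of $\Omega$. Finally, $\|z_j-u_n\|\le4\delta_n$ for the last index $n$ of epoch $j$, so $\{z_j\}$ has the same weak limit. □

**Remark 3.1.**

1. Part (i) gives the conclusion of [22, Theorem 3.1] for the new method, and part (ii) recovers the order obtained in [8]. The improvement is part (iii), which is of lower order than $\varepsilon^{-2}$ for every $\nu>0$.
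2. Suppose that $A$ is pseudomonotone on $H$, as in [22], and that $A'$ is $M$-Lipschitz on $H$. Then $r=\infty$, and the main term in (iii) is $(LD+MD^2)/\varepsilon$.
3. The algorithm uses none of $L,M,\nu,r,D$. Parts (ii) and (iii) need neither weak continuity of $A$ nor boundedness of $C$. Exit I is a form of backtracking, but all its steps are included in $N(\varepsilon)$.

We close this section with a linear rate under the error bound

$$\kappa\operatorname{dist}(v,\Omega)\le\operatorname{res}(v)\quad\text{for all }v\in C\text{ with sufficiently small residual}.\tag{24}$$

By (2), this bound holds when $A$ is $\kappa$-strongly pseudomonotone on $C$, which is the hypothesis of [22, Theorem 3.2]. Unlike that hypothesis, (24) allows many solutions.

**Theorem 3.2.** *Assume Condition 3.1, with $L\tau_0\ge1$, and (24) with $0<\kappa\le L$. Let $q>q_0:=\sqrt{1-\gamma(2-\gamma)/64}$. Then the sequences $\{u_n\}$ and $\{z_j\}$ of Algorithm 3.1 converge strongly to some $\hat u\in\Omega$, and $\|z_j-\hat u\|\lesssim q^j\theta_0/\kappa$ for all large $j$. Moreover,*
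$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\lesssim\frac{L^2}{\kappa^2}.$$
*Under Condition 3.2, with any $\nu\in(0,1]$, the right side can be replaced by $L/\kappa$.*

*Proof.* Let $D_j$ be the distance from the first iterate of epoch $j$ to $\Omega$, and let $n$ be the last index of this epoch. For large $j$, (24) and $\|z_j-u_n\|\le4\delta_n$ give
$$\operatorname{dist}(u_n,\Omega)\le4\delta_n+\varepsilon_j/\kappa.$$
So either $\operatorname{dist}(u_n,\Omega)\le2\varepsilon_j/\kappa$ or $\delta_n\ge\operatorname{dist}(u_n,\Omega)/8$. By (22),
$$D_{j+1}\le\max\{2\varepsilon_j/\kappa,\ q_0D_j\}.$$
Since $q_0<q$, it follows that $D_j\le2\varepsilon_j/(q\kappa)$ for all large $j$.

By (22), all iterates from epoch $j$ onwards lie in one ball of radius $D_j$ centered at a point of $\Omega$. Hence $u_n\to\hat u\in\Omega$, and $\|z_j-\hat u\|\le4\delta_n+2D_j\le6D_j$.

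By (23), $S_j\lesssim\varepsilon_j/\kappa$ for large $j$, so (19) gives $W_j\lesssim L^2/\kappa^2$. Under Condition 3.2, (20) gives $W_j\lesssim L/\kappa+m(\varepsilon_j)\varepsilon_j/\kappa^2$, and $m(\varepsilon_j)\varepsilon_j\to0$. The first inequality in (19) completes the proof. □

## 4 Strong Convergence Analysis

We now replace Step 2 by the projection step of Haugazeau [11]. This gives strong convergence with the same complexity bounds. The new step projects onto the intersection of two half-spaces, so it is explicit and involves neither $A$ nor $P_C$.

**Algorithm 4.1.**

**Initialization:** Choose $\tau_0,\theta_0>0$, $q\in(0,1)$ and $u_0\in H$.

**Iterative Steps:** For $n=0,1,\dots$:

**Step 1.** Call Procedure 3.1 with $(u_n,\tau_n,\theta_n)$, and let $g_n$ be the returned vector.

**Step 2.** Compute $u_{n+1}=P_{H_n\cap Q_n}u_0$, where
$$H_n=\{x:\langle g_n,x-u_n\rangle\ge\|g_n\|^2\},\qquad Q_n=\{x:\langle u_0-u_n,x-u_n\rangle\le0\}.$$

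**Step 3.** Update the parameters and produce outputs as in Step 3 of Algorithm 3.1.

**Theorem 4.1.** *Assume Condition 3.1, with $L\tau_0\ge1$. Then Algorithm 4.1 produces infinitely many outputs $z_j\in C$, with $\operatorname{res}(z_j)\le q^j\theta_0$. It satisfies the bound of Theorem 3.1(ii) and, under Condition 3.2, that of Theorem 3.1(iii), with constants depending only on $q$.*

*If $A$ is sequentially weakly continuous on $C$, then $\{u_n\}$ and $\{z_j\}$ converge strongly to $x^*=P_\Omega u_0$. For $u_0=0$ this is the minimum-norm solution.*

*Proof.* **Step 1.** *The iterates are well defined.* Lemma 3.2(i) gives $\Omega\subset H_n$, and $Q_0=H$. If $\Omega\subset Q_n$, then $u_{n+1}$ exists, and Lemma 2.1 gives $\Omega\subset H_n\cap Q_n\subset Q_{n+1}$.

**Step 2.** *The complexity bounds hold.* Since $x^*\in Q_n$,

$$\|u_n-x^*\|^2+\|u_n-u_0\|^2\le D^2.\tag{25}$$

Since $u_{n+1}\in H_n\cap Q_n$,
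$$\delta_n^2\le\|u_{n+1}-u_n\|^2\le\|u_{n+1}-u_0\|^2-\|u_n-u_0\|^2.$$
Hence $\{u_n\}\subset B(x^*,D)$ and $\sum_n(\delta_n^2+\|u_{n+1}-u_n\|^2)\le2D^2$. So Lemma 3.5 applies with $S_j\le\sqrt2D$. The summation in the proof of Theorem 3.1 gives both bounds.

**Step 3.** *The convergence is strong.* If $g_n=0$, then $u_{n+1}=P_{Q_n}u_0=u_n$. Since also $\delta_n\to0$, the argument for Theorem 3.1(i) shows that every sequential weak cluster point $z$ of $\{u_n\}$ lies in $\Omega$. By (25), $\|z-u_0\|\le D$, so $z=x^*$.

Thus $u_n\rightharpoonup x^*$ and $\liminf\|u_n-u_0\|\ge D$. Now (25) gives $u_n\to x^*$. As before, $\|z_j-u_n\|\le4\delta_n$ for the last index $n$ of epoch $j$, and so $z_j\to x^*$. □

## 5 Illustrations

We first show that the order $1/\varepsilon$ cannot be improved. Lower bounds of this kind are known [17, 25]. We include a short proof, based on the shift construction of [19].

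**Proposition 5.1.** *Let $H$ be infinite dimensional, $C=H$, $u_0=0$ and $L,D>0$. Consider a deterministic method that accesses $A$ only through its values at $N$ points and then returns a point $z$. There is an affine, monotone, $L$-Lipschitz operator $A$ with a zero of norm $D$ for which*
$$\operatorname{res}(z)\ge\frac{LD}{N+2}.$$

*Proof.* Put $n=N+1$ and $b=D/\sqrt{n+1}$. Denote the queried points by $x_1,\dots,x_N$, and put $x_n=z$. Fix a unit vector $e_0$. Once $x_i$ is known, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to $x_1,\dots,x_i$.

Define a linear operator $V$ by $Ve_i=e_{i+1}$ for $i<n$, $Ve_n=-e_0$, and $V=0$ on $\{e_0,\dots,e_n\}^\perp$. Set
$$Ax=\tfrac L2(x-Vx-2be_0).$$
The construction is consistent, because $Vx_i=\sum_{l<i}\langle x_i,e_l\rangle e_{l+1}$ involves only $e_0,\dots,e_i$. Since $\|V\|\le1$, the operator $A$ is monotone and $L$-Lipschitz.

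Let $w=e_0+\dots+e_n$. Then $A(bw)=0$ and $\|bw\|=D$. Also $\langle z-Vz,w\rangle=2\langle z,e_n\rangle=0$, so $\langle Az,w\rangle=-Lb$. Hence $\|Az\|\ge Lb/\sqrt{n+1}=LD/(N+2)$. □

These operators are sequentially weakly continuous, and they satisfy Condition 3.2 with $\nu=1$, $r=\infty$ and any $M>0$. So for $\nu=1$ the order in $\varepsilon$ in Theorems 3.1 and 4.1 is optimal among deterministic methods that use operator values.

**Example 5.1.** Smoothness does not improve the worst-case order of method (3). Let $C=H=\mathbb R^2$, $\tau_0=1$ and $\|u_0\|=1$. Given $N\ge1$, put $s=\mu/\sqrt{2N}$ and $A(x_1,x_2)=s(-x_2,x_1)$. This operator is linear, monotone and $1$-Lipschitz.

In (3) we get $\tau_n=1$, $T_n=H$, $d_n=Av_n$ and $\eta_n=1/(1+s^2)$. Therefore
$$\|u_{n+1}\|^2=\Big(1-\frac{\gamma(2-\gamma)s^2}{1+s^2}\Big)\|u_n\|^2\ge(1-s^2)\|u_n\|^2.$$
For all $n\le N$ it follows that $\|u_n\|^2\ge\frac12$, and so
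$$\operatorname{res}(v_n)\ge\operatorname{res}(u_n)=s\|u_n\|\ge\frac\mu{2\sqrt N}.$$
Algorithms 3.1 and 4.1 reach residual $O(1/N)$ within $N$ basic steps, uniformly over this family.

**Example 5.2.** Let $H$ be finite dimensional and $C$ compact. Let $A$ be pseudomonotone and twice continuously differentiable on an open set containing $C$. Multiply $A$ by a smooth function that has compact support in this set and equals $1$ near $C$, and extend the product by zero. The VI is unchanged, and Conditions 3.1 and 3.2 hold with $\nu=1$. Both algorithms therefore converge, with $N(\varepsilon)=O(1/\varepsilon)$.

This covers the quadratic fractional programs of [22, Section 5], because a convex quadratic divided by an affine function is pseudoconvex where the denominator is positive. It also covers operators $Ax=\varphi(x)Fx$, where $F$ is monotone, $\varphi$ is positive, and both are twice continuously differentiable. Such operators are in general neither monotone nor gradients, and the algorithms do not need the factorization.

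## 6 Conclusions

We have given two subgradient extragradient methods with the weak and strong convergence properties of [22], under the hypotheses of that paper. If $A$ is pseudomonotone and has a $\nu$-Hölder derivative near the feasible set, in the sense of Condition 3.2, they reach residual $\varepsilon$ with $O(\varepsilon^{-2/(1+\nu)})$ operator values and projections. For $\nu=1$ this is the optimal order of the monotone case.

We do not know whether the exponent is optimal for $0<\nu<1$. The absolute constants in our proofs are large and have not been optimized, and we make no claim about numerical performance.
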